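# The Optimal Rate of Nonconvex Federated Learning on Every Participation Schedule, up to a Sharp $\sqrt{\log\log n}$ Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning can tolerate arbitrary data heterogeneity when every client reports once per meta-epoch. We ask what remains possible when clients skip rounds, return after unbounded delays, or leave for good. We consider $n$ clients with $L$-smooth nonconvex losses, exact gradients, and initial gap $\Delta$. All clients take part in one initial round, and the rest of the $T$-round schedule is arbitrary. From the schedule we compute a number $W_T$ by a one-line recursion. We prove that the best dimension-free guarantee on $\mathbb E\|\nabla f(\tilde x)\|^2$ for that schedule lies between $\Omega(L\Delta/W_T)$ and $O(\sqrt{\log\log n}\,L\Delta/W_T)$. A single algorithm attains the upper bound without knowing the schedule, using $O(\log^2 n)$ gradients per participation. The lower bound covers randomized algorithms that know the schedule, provided the number and range of their queries do not grow with the dimension. Both ends are attained: the lower one by every fixed client-reshuffling order, and the upper one by an explicit schedule with many time scales.

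## 1 Introduction

In federated learning (FL), clients hold different data and only some of them are available in each round. The two difficulties reinforce each other. When the data are unrelated, the clients who are present cannot stand in for those who are absent.

Zhang, Yu, and Huang [2026] showed that regular participation resolves this problem. Their Douglas–Rachford method, FedCDR, reaches squared gradient norm $O(L\Delta/E)$ after $E$ passes over the clients, with no assumption on heterogeneity. Their proof applies to each realized order, but it needs every client to answer in every pass. They leave skipped updates and unbounded delays open, and they prove no lower bound.

Counting complete passes cannot be right in general. If one client in a million is slow, the server should not have to slow down to its pace. This leads to the following question:

> *Given only the record of who participated when, how small can the gradient be made, with no assumption on how the clients' losses are related?*

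We answer it up to a factor $\sqrt{\log\log n}$, and we show that this factor cannot be removed from our answer. The results assume exact gradients, individually smooth losses, and one initial round with all clients, as in the initialization of FedCDR.

- **New Method.** We define a clock $W_t$ by one rule: while $k$ clients stay silent, it advances by at most $n/k$. Algorithm 1 takes one step per unit of this clock. Clients forecast their future gradients and later correct their forecast errors.
- **Convergence Analysis.** On every schedule, Algorithm 1 achieves $O(\sqrt{\log\log n}\,L\Delta/W_T)$ (Theorem 1). On every schedule, every admissible algorithm has worst-case error $\Omega(L\Delta/W_T)$ (Theorem 2).
- **Sharpness.** For every large $n$ there is a schedule on which every admissible algorithm pays the factor $\sqrt{\log\log n}$ (Theorem 3). For a fixed reshuffling order the factor is absent, and the rate of FedCDR is optimal.

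In particular, neither the largest nor the mean participation period determines the rate. Suppose client $k$ reports every $\lceil n/k\rceil$ rounds. A complete pass then takes $n$ rounds, and the mean period is at least $\ln n$. Yet Algorithm 1 is within $O(\sqrt{\log\log n})$ of gradient descent with full participation.

## 2 Related Work

**Client Participation and Reshuffling.** Malinovsky et al. [2023] introduced participation once per meta-epoch. Zhang et al. [2026] combined it with the splitting method of Tran-Dinh et al. [2021]. Wang and Ji [2022] analyze general participation under bounded heterogeneity. MIFA [Gu et al., 2021] reuses stored updates, as the incremental aggregated gradient method does [Blatt et al., 2007]. Its nonconvex guarantee has a leading term governed by the average of the clients' delay bounds, and it assumes bounded dissimilarity and Lipschitz Hessians.

**Rates for Arbitrary Delays.** The closest earlier result is that of Tyurin [2024], who expresses optimal time complexities through a recursion on arbitrary worker speeds. There the gradients are stochastic and only the average loss is smooth, and each step of the optimal heterogeneous method waits for every worker. Smoothness of each loss is what lets us proceed without waiting. Attia et al. [2024] obtain rates in terms of delay quantiles when all workers sample one objective. Zhang and Jaillet [2025] use extrapolation on several time scales for convex problems with known periods, and obtain rates that depend on averages of the periods.

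**Techniques.** Our method combines gradient evaluation at predicted points [Hakimi et al., 2019] with error feedback [Seide et al., 2014; Stich and Karimireddy, 2020]. Its analysis borrows the almost-orthogonality principle of harmonic analysis [Stein, 1993]. The lower bounds use the chain links of Carmon et al. [2020], the two-party splitting of Arjevani and Shamir [2015], and the random rotations of Woodworth and Srebro [2016]. All facts needed below are proved here.

## 3 Preliminaries

For $n\ge2$, consider
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and the starting point satisfies $f(x_0)-\inf f\le\Delta$.

**Definition 1 (Schedule).** A schedule is a sequence $S=(S_0,\dots,S_{T-1})$ of subsets of $[n]$ with $S_0=[n]$. The clients in $S_t$ participate in round $t$.

**Definition 2 (Admissible algorithm).** In round $t$, each client in $S_t$ sees a shared random seed and everything learned in earlier rounds. It then adaptively queries values and gradients of its own loss. After round $T-1$ the algorithm outputs $\tilde x$. The algorithm is *admissible* if it makes at most $Q$ queries and never queries or outputs a point farther than $Q$ from $x_0$. Here $Q<\infty$ may depend on $S,L,\Delta$, but not on $d$.

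The minimax error of the schedule is
$$\mathcal E(S):=\inf_{\text{admissible algorithms}}\ \sup_{d,\ f_1,\dots,f_n}\ \mathbb E\|\nabla f(\tilde x)\|^2,$$
where the supremum is over instances satisfying Assumption 1. Both the algorithm and the instance may depend on $S$.

**Definition 3 (Clock).** For $t\ge1$, list each client's last participation round before $t$ in increasing order, as $\tau_1(t)\le\dots\le\tau_n(t)$. Set
$$W_0=0,\qquad W_t=\min_{1\le k\le n}\Big\{W_{\tau_k(t)}+\frac nk\Big\}.\tag{1}$$

The value $W_t$ is known before round $t$. Under full participation, $W_t=t$. Throughout, we write
$$m:=1+\lceil\log_2n\rceil,\qquad \lambda_n:=\sqrt{\log_2m}.$$

## 4 Algorithm

**Stages and gaps.** Round $t$ belongs to *stage* $\lfloor W_t\rfloor$. The clock advances by at most one per round, so no stage is skipped. The model equals $x_j$ throughout stage $j$, and we put $x_j=x_0$ for $j<0$. After $T$ rounds, $J:=\lfloor W_T\rfloor$ stages are complete.

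Let $\sigma_i(j)$ be the last stage, up to and including $j$, in which client $i$ participates. Its *age* at stage $j$ is $j-\sigma_i(j)$. If $\sigma$ and $\sigma+\ell$ are consecutive stages in which client $i$ participates, we call $G=[\sigma,\sigma+\ell)$ a *gap* of that client. We write $G^+=[\sigma+\ell,\sigma+2\ell)$. Gaps of different clients are regarded as distinct.

**Forecasts.** For an age $a\ge1$, let $h(a)$ be the least power of two that is at least $a$, and let $h(0)=0$. At stage $\sigma$, the server predicts $x_{\sigma+a}$ by
$$z(\sigma,a):=2x_{\sigma+a-h(a)}-x_{\sigma+a-2h(a)}.$$
Both iterates on the right are already known.

Only a small grid $\mathcal A$ of ages is needed. It contains $0$ and $1$. For each $h=2,4,\dots,2^{m-1}$, it also contains the numbers $h/2+1+q\lceil h/m\rceil$, with $q=0,1,\dots$, that are at most $h$. Let $[a]$ be the largest grid point not exceeding $a$. For $0\le a<n$,
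$$|\mathcal A|\le m^2,\qquad h([a])=h(a),\qquad 0\le a-[a]\le h(a)/m.\tag{2}$$

**Corrections.** When client $i$ returns after the gap $G=[\sigma,\sigma+\ell)$, it reports its average forecast error,
$$c_G:=\frac1\ell\sum_{a=0}^{\ell-1}\Big(\nabla f_i(x_{\sigma+[a]})-\nabla f_i\big(z(\sigma,[a])\big)\Big).$$
The server adds this vector back during $G^+$. Its direction at stage $j$ is
$$g_j:=\frac1n\sum_{i=1}^n\nabla f_i\Big(z\big(\sigma_i(j),[j-\sigma_i(j)]\big)\Big)+\frac1n\sum_{G:\ j\in G^+}c_G.\tag{3}$$

**Algorithm 1: Forecast and Correct**

> **Input:** $x_0$ and a step size $\gamma$. Set $j=0$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Each $i\in S_t$ that has not yet reported in stage $j$ sends $\nabla f_i(z(j,a))$ for all $a\in\mathcal A$. If $j>0$, it also sends $c_G$ for the gap that just ended.
> 2. The server computes $W_{t+1}$ from (1).
> 3. If $W_{t+1}\ge j+1$, it sets $x_{j+1}=x_j-\gamma g_j$ and increases $j$ by one.
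>
> **Output:** $\tilde x$ drawn uniformly from $x_0,\dots,x_{J-1}$.

Each participation costs at most $3m^2$ gradient evaluations and $O(m^2)$ transmitted vectors. The method does not need $T$, $\Delta$, or any future part of the schedule.

## 5 Convergence Analysis

**Upper bound.** The first guarantee is pathwise. It therefore also holds when participation depends on the iterates.

**Theorem 1.** *Under Assumption 1, let $\gamma=1/(12000\lambda_nL)$. On every schedule, Algorithm 1 satisfies*
$$\frac1J\sum_{j=0}^{J-1}\|\nabla f(x_j)\|^2\le 48000\,\lambda_n\,\frac{L\Delta}{W_T}.$$
*The same quantity bounds $\mathcal E(S)$.*

**Lower bounds.** The clock limits every admissible algorithm.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $n\ge2$ and every schedule,*
$$\mathcal E(S)\ge c\,\frac{L\Delta}{W_T}.$$

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and $T\ge n$, there is a schedule with $T/4\le W_T\le T$ and*
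$$\mathcal E(S)\ge c\,\sqrt{\log\log n}\ \frac{L\Delta}{W_T}.$$

Under full participation, gradient descent gives $\mathcal E(S)\le2L\Delta/W_T$. Together with the three theorems, this gives the next statement.

**Corollary 4.** *As $n\to\infty$, over all schedules with $n$ clients,*
$$\inf_S\frac{\mathcal E(S)\,W_T}{L\Delta}=\Theta(1),\qquad \sup_S\frac{\mathcal E(S)\,W_T}{L\Delta}=\Theta\big(\sqrt{\log\log n}\big).$$

**Discussion.** The proofs are in Appendices B, C, and D. The clock allows a fraction of about $2^{-k}$ of the clients to be $2^k$ stages stale, for about $\log n$ values of $k$ at once. If old gradients are simply reused, each scale contributes a comparable error, and the total is of order $\log n$.

Forecasting makes the *squares* of these contributions summable. Correcting makes the contributions of distant scales nearly orthogonal. Only scales within $O(\log\log n)$ of each other can still reinforce one another. The instance behind Theorem 3 forces them to do so.

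## 6 Examples

**Corollary 5.**

(a) *Client reshuffling. Suppose round $0$ is followed by $E\ge1$ meta-epochs, each containing every client exactly once. Then $E+1\le W_T\le4E$ and $\mathcal E(S)=\Theta(L\Delta/E)$.*

(b) *Permanent dropout. Suppose a fraction $q\in(0,1)$ of the clients leaves after round $0$, and the others always participate. Then $W_T=\min\{T,1/q\}$.*

(c) *Unequal speeds. Suppose client $k$ participates at the multiples of $p_k$, where $p_1\ge\dots\ge p_n$. Let $P=\max_k kp_k/n$. Then $T/P\le W_T\le8T/P$ for $T\ge p_1$.*

With $C$ clients per round, part (a) shows that the $O(nL\Delta/(C\epsilon))$ round complexity of FedCDR is optimal among guarantees that hold for each realized order. In part (b), the error floor is $qL\Delta$ up to a factor $O(\lambda_n)$, however different the departed clients' data are. In part (c), the choice $p_k=\lceil n/k\rceil$ gives $P\le2$, which is the example from the introduction.

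## 7 Conclusion

For smooth nonconvex losses with exact gradients and unrestricted heterogeneity, the recursion (1) determines the minimax error of each schedule up to a factor $O(\sqrt{\log\log n})$. One algorithm achieves this on all schedules, and no bound in terms of $W_T$ and $n$ alone can be more precise.

## A Properties of the Clock

**Lemma 6.**

1. *$W_1=1$ and $0\le W_{t+1}-W_t\le1$.*
2. *Let $u<t$. If at least $k$ clients are absent from all rounds strictly between $u$ and $t$, then $W_t\le W_u+n/k$. If $k$ clients each appear at most once in those rounds, then $W_t\le W_u+4n/k$.*
3. *If $t-\tau_k(t)\le Pn/k$ for all $t$ and $k$, then $W_t\ge t/P$.*
4. *At every stage $j<J$ and for every integer $a\ge1$, fewer than $n/a$ clients have age at least $a$.*

*Proof.* (1) The value $W_1=1$ is immediate. Monotonicity follows by induction from $\tau_k(t)\le\tau_k(t+1)\le t$. Taking $k=n$ in (1) bounds the increment.

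(2) In the first case $\tau_k(t)\le u$, and monotonicity gives the bound. In the second case we may assume $t>u+1$. Choose a median round $u'\in(u,t)$, so that at most $k/2$ of these clients appear in $(u,u')$ and at most $k/2$ appear in $(u',t)$. Apply the first case to both intervals.

(3) By induction, $W_{\tau_k(t)}+n/k\ge\tau_k(t)/P+n/k\ge t/P$.

(4) Let $t$ be the first index with $W_t\ge j+1$. The rounds before $t$ are exactly those of stages $0,\dots,j$. If $k\ge1$ clients have age at least $a$, then $W_{\tau_k(t)}<j-a+1$. Hence $j+1\le W_t<j-a+1+n/k$, so $k<n/a$. □

**Proof of Corollary 5.** (a) By (1), each meta-epoch raises the clock by at least one. By Lemma 6(2) with $k=n$, the clock is at most $4$ after the first meta-epoch and rises by at most $4$ in each later one. Theorem 2 gives the lower bound on $\mathcal E(S)$. One full gradient step per meta-epoch gives the upper bound.

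(b) The recursion becomes $W_t=\min\{1/q,\ W_{t-1}+1\}$.

(c) We have $t-\tau_k(t)\le p_k\le Pn/k$, so Lemma 6(3) applies. Now let $k$ attain the maximum defining $P$. Clients $1,\dots,k$ each appear at most once in any $p_k$ consecutive rounds. Lemma 6(2) gives $W_T\le4(n/k)\lceil T/p_k\rceil\le8T/P$. □

## B Proof of Theorem 1

For a sequence $w:\mathbb Z\to\mathbb R^d$, write $\|w\|_2^2=\sum_j\|w(j)\|^2$. Extend the iterates by $x_j=x_J$ for $j>J$, and set
$$v_j=x_{j+1}-x_j,\qquad V^2=\sum_j\|v_j\|^2.$$
For the analysis, end each client's last gap at stage $J$. The added corrections act only at stages $j\ge J$, so they do not affect the algorithm. Sums over $h$ run over powers of two.

By Lemma 6(4), every gap has length $\ell\le n$. Let $\mathcal G_k$ be the set of gaps with $2^{k-1}<\ell\le2^k$, for $k=0,\dots,m-1$. For $G\in\mathcal G_k$ starting at $\sigma$, put
$$G^*=[\sigma-3\cdot2^k,\ \sigma+3\cdot2^k],\qquad V_G^2=\sum_{j\in G^*}\|v_j\|^2.$$

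**Lemma 7.** *Each integer lies in $G^*$ for at most $100n2^{-k}$ gaps $G\in\mathcal G_k$. Consequently, if each $w_G$ is supported in $G^*$, then*
$$\Big\|\frac1n\sum_{G\in\mathcal G_k}w_G\Big\|_2^2\le\frac{100}{2^kn}\sum_{G\in\mathcal G_k}\|w_G\|_2^2,\qquad \frac1n\sum_{G\in\mathcal G_k}V_G^2\le\frac{100}{2^k}V^2.\tag{4}$$
*In particular,*
$$\|w_G\|_2\le\theta\,2^kV_G\ \text{ for all }G\in\mathcal G_k\quad\Longrightarrow\quad\Big\|\frac1n\sum_{G\in\mathcal G_k}w_G\Big\|_2\le100\,\theta V.\tag{5}$$

*Proof.* There are $6\cdot2^k+1$ possible starting stages. For $k\le1$ this gives at most $13n$ gaps.

For $k\ge2$, cover the starting stages by $25$ intervals of the form $[u,u+2^{k-2})$. A gap in $\mathcal G_k$ that starts in such an interval contains the stage $u+2^{k-1}$, and its client has age at least $2^{k-2}$ there. These gaps belong to distinct clients, so Lemma 6(4) allows at most $4n2^{-k}$ of them.

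The first inequality in (4) is Cauchy–Schwarz at each $j$. The second follows by exchanging sums. Together they give (5). □

For a gap $G=[\sigma,\sigma+\ell)$ of client $i$, define the unrounded forecast error
$$e_G(j)=\nabla f_i(x_j)-\nabla f_i\big(z(\sigma,j-\sigma)\big),\qquad j\in G.$$
Let $r_G$ equal $e_G$ on $G$, equal $-\frac1\ell\sum_{j\in G}e_G(j)$ on $G^+$, and vanish elsewhere. Then $\sum_jr_G(j)=0$. Put
$$R_k=\frac1n\sum_{G\in\mathcal G_k}r_G.$$

**Lemma 8 (Size).** $\displaystyle\sum_k\|R_k\|_2^2\le(330LV)^2$.

*Proof.* Let $d_h(j)=x_j-x_{j-h}$ and $\delta_h(j)=d_h(j)-d_h(j-h)$. Since $d_{2h}(j)=d_h(j)+d_h(j-h)$, the parallelogram law gives
$$\|d_{2h}\|_2^2+\|\delta_h\|_2^2=4\|d_h\|_2^2.$$
Dividing by $4h^2$ and telescoping yields
$$\sum_h h^{-2}\|\delta_h\|_2^2\le4V^2.\tag{6}$$

At age $0$ the error $e_G$ vanishes. At $j=\sigma+a$ with $a\ge1$, we have $x_j-z(\sigma,a)=\delta_{h(a)}(j)$, and $h(a)\le2^k$ for $G\in\mathcal G_k$. By Jensen's inequality and smoothness,
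$$\|r_G\|_2^2\le2\sum_{j\in G}\|e_G(j)\|^2\le2L^2\sum_{j\in G}\sum_{h\le2^k}\|\delta_h(j)\|^2.$$
Lemma 7 now gives
$$\|R_k\|_2^2\le2\cdot10^4L^2\,4^{-k}\sum_{h\le2^k}\|\delta_h\|_2^2.$$
Sum over $k$, use $\sum_{k:\,2^k\ge h}4^{-k}=\frac43h^{-2}$, and apply (6). □

Let $E_q$ replace a sequence by its average on each block $[p2^q,(p+1)2^q)$, $p\in\mathbb Z$. For $q\le0$, let $E_q$ be the identity. These are nested orthogonal projections. Set $b=\lceil2\log_2m\rceil$, so that $2^{-b/2}\le1/m$ and $2\le b\le3\lambda_n^2$.

**Lemma 9 (Localization).** *For each $k$,*
$$\|R_k-E_{k-b}R_k\|_2\le\frac{2700LV}{m},\qquad\|E_{k+b}R_k\|_2\le\frac{570LV}{m}.$$

*Proof.* Fix $G\in\mathcal G_k$, and split its positive ages into pieces on which $h(a)$ has a constant value $h$. Such a piece has at most $h$ points. On it,
$$\|e_G(j)\|\le L\sum_{u=j-2h}^{j-1}\|v_u\|\le L\sqrt{2h}\,V_G.\tag{7}$$
For consecutive points of the piece,
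$$\|e_G(j+1)-e_G(j)\|\le L\big(\|v_j\|+2\|v_{j-h}\|+\|v_{j-2h}\|\big).$$
The piece, extended by zero, therefore has total variation at most $(4+2\sqrt2)L\sqrt h\,V_G$. Summing over $h\le2^k$ and adding the constant piece on $G^+$ gives
$$\sum_j\|r_G(j+1)-r_G(j)\|\le27L\,2^{k/2}V_G.$$

The first claim is trivial if $k\le b$. Otherwise, on each block a sequence differs from its average by at most its variation within that block. Hence
$$\|r_G-E_{k-b}r_G\|_2\le2^{(k-b)/2}\cdot27L\,2^{k/2}V_G\le\frac{27L}{m}\,2^kV_G.$$
This difference is supported in $G^*$, so (5) proves the first claim.

For the second claim, let $I$ be a block of length $2^{k+b}$. Since $r_G$ sums to zero, $\sum_{j\in I}r_G(j)$ can be nonzero only if $G\cup G^+$ contains the first or last point of $I$. At most $200n2^{-k}$ gaps in $\mathcal G_k$ do so, and each set $G\cup G^+$ meets at most two blocks. By (7),
$$\Big\|\sum_{j\in I}r_G(j)\Big\|^2\le8\cdot8^kL^2V_G^2.$$
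Cauchy–Schwarz and (4) give
$$\|E_{k+b}R_k\|_2^2=2^{-k-b}\sum_I\Big\|\sum_{j\in I}R_k(j)\Big\|^2\le2^{-k-b}\cdot\frac{200}{2^k}\cdot16\cdot8^kL^2\cdot\frac{100}{2^k}V^2.$$
The right side equals $3.2\cdot10^5\,2^{-b}L^2V^2$, which proves the claim. □

**Lemma 10.** $\displaystyle\sum_{j=0}^{J-1}\|\nabla f(x_j)-g_j\|^2\le(6000\lambda_nLV)^2$.

*Proof.* The operators $E_q-E_{q+1}$ are mutually orthogonal projections. Each of them occurs in $E_{k-b}-E_{k+b}$ for at most $2b$ values of $k$. By Cauchy–Schwarz and Lemma 8,
$$\Big\|\sum_k(E_{k-b}-E_{k+b})R_k\Big\|_2^2\le2b\sum_k\|R_k\|_2^2\le(810\lambda_nLV)^2.$$
Adding the $m$ pairs of remainders from Lemma 9 gives
$$\Big\|\sum_kR_k\Big\|_2\le(810\lambda_n+3270)LV.\tag{8}$$

It remains to account for rounding. Let $\tilde r_G(j)=\nabla f_i(x_j)-\nabla f_i(z(\sigma,[j-\sigma]))$ on $G$, let $\tilde r_G=-c_G$ on $G^+$, and let it vanish elsewhere. By (3),
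$$\nabla f(x_j)-g_j=\frac1n\sum_G\tilde r_G(j)\qquad(0\le j<J).$$
For $j=\sigma+a\in G$, define
$$\xi(j)=\|x_{\sigma+a}-x_{\sigma+[a]}\|+\|z(\sigma,a)-z(\sigma,[a])\|.$$
Smoothness and Jensen's inequality give $\|\tilde r_G-r_G\|_2\le\sqrt2L\|\xi\|_2$. On the piece with $h(a)=h$, (2) implies
$$\xi(j)\le\sum_{1\le q\le h/m}\big(\|v_{j-q}\|+2\|v_{j-h-q}\|+\|v_{j-2h-q}\|\big).$$
So $\xi$ has $\ell^2$ norm at most $4hV_G/m$ on that piece. Summing over $h\le2^k$ gives $\|\tilde r_G-r_G\|_2\le12L\,2^kV_G/m$. By (5), all $m$ classes together add at most $1200LV$ to (8). □

**Proof of Theorem 1.** Smoothness of $f$ and $v_j=-\gamma g_j$ give
$$f(x_{j+1})\le f(x_j)-\frac\gamma2\|\nabla f(x_j)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|v_j\|^2+\frac\gamma2\|\nabla f(x_j)-g_j\|^2.$$
Our step size satisfies $L/2\le1/(4\gamma)$ and $6000\lambda_nL=1/(2\gamma)$. Summing and applying Lemma 10 yields
$$\frac\gamma2\sum_{j<J}\|\nabla f(x_j)\|^2+\frac{V^2}{8\gamma}\le\Delta.$$
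Since $J\ge W_T/2$, the stated bound follows.

We also get $V^2\le8\gamma\Delta$. So on every valid instance, all queries lie within $3\sqrt{8\gamma\Delta T}$ of $x_0$. Stopping the method if it would ever leave this ball makes it admissible without changing any valid run. □

**Remark (One gradient per participation).** Replace (3) by $\frac1n\sum_i\nabla f_i(x_{\sigma_i(j)})$. The error on a gap $G\in\mathcal G_k$ then has $\ell^2$ norm at most $L2^kV_G$. By (5), the total error is at most $100mLV$. With $\gamma=1/(200mL)$, the same argument gives the bound $800mL\Delta/W_T$.

## C Proof of Theorem 2

For $y\in\mathbb R^{d_0}$ and a set $K$ of coordinates, let $y_K$ be $y$ with the other coordinates set to zero. Call $y$ *small outside $K$* if those coordinates have absolute value at most $1$. Call a function $F$ *closed on $K$* if $F(y)=F(y_K)$ whenever $y$ is small outside $K$.

**Lemma 11.** *Let $F_1,\dots,F_n$ be $L_0$-smooth on $\mathbb R^{d_0}$, with mean $F$ and $F(0)-\inf F\le\Delta_0$. Suppose there are sets $\emptyset=K_{-1}\subseteq K_0\subseteq\dots\subseteq K_{T-1}$ such that:*

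1. *for every $t$ and $i\in S_t$, the function $F_i$ is closed on some $K_{t,i}$ with $K_{t-1}\subseteq K_{t,i}\subseteq K_t$;*
2. *$\|\nabla F(y)\|\ge1/4$ whenever $y$ is small outside $K_{T-1}$.*

*Then $\mathcal E(S)\ge L\Delta/(32L_0\Delta_0)$.*

*Proof.* Take $x_0=0$ and $\beta^2=\Delta L_0/(L\Delta_0)$. Let $U$ be a uniformly random $d\times d_0$ matrix with orthonormal columns. The losses
$$f_i(x)=\frac{L\beta^2}{L_0}\,F_i(U^\top x/\beta)$$
satisfy Assumption 1.

Fix an admissible algorithm. Consider a surrogate run in which, during round $t$, client $i$ answers with $U^\top x/\beta$ replaced by $(U^\top x/\beta)_{K_{t,i}}$. By induction, each of its queries $x$ in that round depends only on the seed and the columns indexed by $K_{t,i}$. Given these, any other column $u$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. Chebyshev's inequality gives
$$\Pr\big(|\langle u,x\rangle|\ge\beta\big)\le\frac{Q^2}{\beta^2(d-d_0)}.$$
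The same bound holds for the output and the columns outside $K_{T-1}$.

There are at most $(nTQ+1)d_0$ such events. For large $d$, none of them occurs with probability at least $1/2$. In that case the true and surrogate losses agree near every query, so the two runs coincide. Condition 2 then gives $\|\nabla f(\tilde x)\|^2\ge L\Delta/(16L_0\Delta_0)$. Averaging over $U$ proves the claim. □

**Building blocks.** Fix $C^2$ functions on $\mathbb R$, with first and second derivatives bounded by an absolute constant, as follows.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,2]$, and equals $1$ on $[4,\infty)$.
- $\Phi$ takes values in $[0,6]$. Also $0\le\Phi'\le1$, with $\Phi'=1$ on $[-2,2]$ and $\Phi'=0$ outside $[-3,3]$.
- For each $b\ge4$, $\Gamma_b$ vanishes on $[-1,1]$ and has $|\Gamma_b'|\le1$. Its derivative is nonnegative on $(-\infty,b]$, equals $1$ on $(-\infty,-2]\cup[2,b]$, and equals $-1$ on $[b+1,\infty)$.

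Then $\Gamma_b\le b$, and for every $b'\ge1$,
$$\Phi'(y/b')+\Gamma_b'(y)\ge1\qquad\text{for all }y\le b.\tag{9}$$

**Proof of Theorem 2.** Follow the minimizers in (1) backward from $T$ to $0$. This partitions the rounds into segments $[u,t)$. Each segment comes with a set of $k$ clients that are absent strictly between $u$ and $t$, and the numbers $n/k$ sum to $W_T$.

Split the clients into two fixed halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For each segment in chronological order, list three sets: the first half, the second half, and the segment's absent set. Call the resulting list $A_1,\dots,A_{d_0}$. Put $b_p=n/|A_p|$ and $b_{d_0+1}=1$. The two halves contribute at most $5\le5n/k$ per segment, so $\sum_{p\le d_0}b_p\le6W_T$.

Define
$$F_i(y)=-\sum_{p:\ i\in A_p}b_p^2\,\Psi\Big(\frac{y_{p-1}}{b_p}\Big)\Phi\Big(\frac{y_p}{b_p}\Big)-\sum_{p=1}^{d_0}\Gamma_{4b_{p+1}}(y_p),$$
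where the $\Psi$ factor for $p=1$ is the constant $1$. The Hessian is tridiagonal with bounded entries, so $L_0=O(1)$. In the mean $F$, link $p$ has coefficient $b_p$. Hence $F(0)-\inf F\le60W_T$.

Suppose $|y_{d_0}|\le1$, and let $p$ be the first index with $y_p\le4b_{p+1}$. The $\Psi$ factor of link $p$ equals $1$, and link $p+1$ contributes a nonnegative amount to $-\partial F/\partial y_p$. By (9), $-\partial F/\partial y_p\ge1$.

If $i\notin A_p$, then $F_i$ is closed on $\{1,\dots,p-1\}$. Consider a segment $[u,t)$ with links $p,p+1,p+2$.

- In round $u$, take $K_{u,i}=\{1,\dots,p-1\}$ for the second half, and $K_{u,i}=K_u=\{1,\dots,p\}$ for the first half.
- In the remaining rounds of the segment, no participant belongs to $A_{p+2}$. Take all the sets to be $\{1,\dots,p+1\}$.

These sets are nested as required, and $d_0\notin K_{T-1}$. Lemma 11 completes the proof. □

## D Proof of Theorem 3

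The instance is a chain that advances one position every $\Lambda$ rounds, at a constant cost in $F$ per position. Slow clients on many time scales keep the gradient large by pushing on later coordinates of the chain. A shared position coordinate lets $\Lambda^2$ neighboring scales push on the same coordinate.

**The schedule.** For an integer $\Lambda$, put
$$B=\Lambda^2,\qquad M=4^B,\qquad N=2^{B(M+2)}.$$
Choose the largest $\Lambda$ with $\Lambda N\le n$. Since $\log\log(\Lambda N)=O(\Lambda^2)$, maximality gives $\Lambda=\Omega(\sqrt{\log\log n})$. We take $n_0$ so large that $\Lambda$ exceeds the absolute constants needed below.

For $q\in[M]$, let $D_q=2^{B(q+1)}$. The *$q$-ticks* are the integers congruent to $D_q/2$ modulo $D_q$. Different values of $q$ have disjoint ticks, and $0$ is never a tick.

A *level* is a pair $\nu=(q,r)$ with $0\le r<B$. Its period is $\pi_\nu=2^rD_q$. The *$\nu$-ticks* are the integers congruent to $D_q/2$ modulo $\pi_\nu$, so they are also $q$-ticks. The $MB$ periods are distinct powers of two in $[4^B,N)$.

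Assign $\lceil n/(\Lambda\pi_\nu)\rceil\le2n/(\Lambda\pi_\nu)$ clients to level $\nu$. They participate in round $0$ and in the rounds $\Lambda p$, where $p$ is a positive $\nu$-tick. At least half of the clients remain. These are *fast* and participate in every round.

If $t-\tau_k(t)=\ell\ge2$, then $k$ clients belong to levels with $\Lambda\pi_\nu\ge\ell$. Summing a geometric series gives $k\le4n/\ell$. This inequality also holds for $\ell=1$. Lemma 6 therefore gives $T/4\le W_T\le T$.

**The losses.** Put $N'=\lceil T/\Lambda\rceil\ge N$, and
$$\alpha=\frac{2^{-B}}{B},\qquad\varphi=\frac{2^{-B}}{\Lambda},\qquad b_\nu=\varphi\pi_\nu.$$
These satisfy
$$\varphi^2MB=1,\qquad\alpha MB=\sqrt M,\qquad\frac{2^B}{\Lambda}\le b_\nu\le D_q,\qquad\frac{\alpha}{b_\nu}=\frac1{\Lambda\pi_\nu}.\tag{10}$$

There are three kinds of coordinates:

- chain coordinates $y_1,\dots,y_{2N'}$;
- a position $s$;
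- switches $u_{\nu,p}$. For $\nu=(q,r)$ and a $q$-tick $w\in[1,2N']$, let $p_\nu(w)$ be the largest $\nu$-tick below $w$. There is one switch for each pair $(\nu,p)$ arising this way.

Fix two more $C^2$ functions with bounded first and second derivatives. The function $\chi:\mathbb R\to[0,1]$ equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. The function $\kappa$ has $\kappa(0)=0$ and $|\kappa'|\le1$, with $\kappa'=-1$ on $(-\infty,1/2]$ and $\kappa'=1$ on $[1,\infty)$.

Interpret $\Psi(y_p)$ as $1$ for $p\le0$ and as $0$ for $p=2N'+1$. Define
$$\begin{aligned}H_0={}&\kappa(s)-\sum_{w=1}^{2N'}\Big[\Psi(y_w)\Phi\big(4(s-w)\big)+\Psi(y_{w+1})\Phi(y_w)+\Gamma_4(y_w)\Big]\\&-\varphi\sum_{(\nu,p)}\Big[\Psi(y_p)\Phi(u_{\nu,p})+\Gamma_{4b_\nu}(u_{\nu,p})\Big],\end{aligned}$$
and, for $\nu=(q,r)$,
$$H_\nu=-\alpha b_\nu\sum_{q\text{-ticks }w\in[1,2N']}\Psi\Big(\frac{u_{\nu,p_\nu(w)}}{b_\nu}\Big)\,\chi\Big(\frac{w-s}{D_q}\Big)\Big[\Phi\Big(\frac{y_w}{b_\nu}\Big)-\Phi(0)\Big].$$
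A fast client holds $H_0$ divided by the fraction of fast clients. A client in level $\nu$ holds $H_\nu$ divided by the fraction of clients in that level. The mean loss is $F=H_0+\sum_\nu H_\nu$.

**Lemma 12.** *Each loss is $O(1)$-smooth, and $F(0)-\inf F=O(T/\Lambda)$.*

*Proof.* The Hessian of $H_0$ has bounded absolute row sums. Indeed, at any point $s$ is coupled to at most two chain coordinates. Each $y_w$ is coupled to $s$, to its two neighbors, and to at most $B$ switches of weight $\varphi$, where $B\varphi\le1$. Each switch is coupled to at most one chain coordinate.

At any point, at most three terms of $H_\nu$ have a nonzero value or derivative. Since $D_q\ge b_\nu$, its Hessian has norm $O(\alpha/b_\nu)$. The fraction of clients in level $\nu$ is at least $1/(\Lambda\pi_\nu)=\alpha/b_\nu$. This proves smoothness.

We have $F(0)\le0$. The first line of $H_0$ is at least $-1-32N'$. Level $\nu$ has at most $4N'/\pi_\nu$ switches, and each contributes at least $-10\varphi b_\nu=-10\varphi^2\pi_\nu$. By (10), all switches together contribute at least $-40N'$. Finally, $\sum_\nu|H_\nu|\le18\sum_\nu\pi_\nu\le18N$. Since $N\le N'\le2T/\Lambda$, the claim follows. □

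**Lemma 13.** *If $|y_w|\le1$ for all $w\ge N'$, then $\|\nabla F\|>1/4$.*

*Proof.* Suppose that $\|\nabla F\|\le1/4$.

*Step 1: the chain.* We have
$$-\frac{\partial F}{\partial y_w}=\Gamma_4'(y_w)+\Psi(y_{w+1})\Phi'(y_w)+\Psi'(y_w)Z_w+\zeta_w,\tag{11}$$
where $Z_w\ge0$. The term $\zeta_w\in[0,B\alpha]$ comes from the functions $H_\nu$, each of which contributes a nonnegative amount.

Expression (11) is at least $1$ if $y_w\le-2$ or $2\le y_w\le4$. It is at most $-1+2^{-B}$ if $y_w\ge5$. So each $y_w$ is either *off*, meaning in $(-2,2)$, or *on*, meaning in $(4,5)$.

If $y_{w+1}$ is on and $y_w$ is off, then (11) is again at least $1$. Hence the coordinates that are on are exactly $y_1,\dots,y_\theta$, for some $0\le\theta<N'$.

*Step 2: the position.* Since $|y_w|\le5$, we have $b_\nu|\Phi(y_w/b_\nu)-\Phi(0)|\le5$. For large $\Lambda$, (10) then gives
$$\sum_\nu\Big|\frac{\partial H_\nu}{\partial s}\Big|=O\Big(\sum_q\frac{B\alpha}{D_q}\Big)\le\frac12,\qquad\Big|\frac{\partial H_\nu}{\partial u_{\nu,p}}\Big|=O\Big(\frac\alpha{b_\nu}\Big)\le\frac\varphi2.\tag{12}$$
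Moreover,
$$\frac{\partial H_0}{\partial s}=\kappa'(s)-4\sum_{w=1}^\theta\Phi'\big(4(s-w)\big).$$
This is at most $-1$ for $s\le\theta$, and it equals $1$ for $s\ge\theta+1$. Therefore $\theta<s<\theta+1$.

*Step 3: the switches.* Let $w_q$ be the first $q$-tick above $\theta$. Then $w_q\le2N'$, the coordinate $y_{w_q}$ is off, and $\chi((w_q-s)/D_q)=1$.

For a level $\nu=(q,r)$, let $p=p_\nu(w_q)$. This is a $q$-tick below $w_q$, so $p\le\theta$ and $\Psi(y_p)=1$. If $u_{\nu,p}\le4b_\nu$, then (9) and (12) give $-\partial F/\partial u_{\nu,p}\ge\varphi/2$. Because $\|\nabla F\|^2\le1/16$, this happens for at most $1/(4\varphi^2)=MB/4$ levels.

Every other level has $\Psi(u_{\nu,p}/b_\nu)=1$ and contributes $\alpha$ to $\zeta_{w_q}$. All terms of (11) are nonnegative at a coordinate that is off. Hence
$$\sum_{q=1}^M-\frac{\partial F}{\partial y_{w_q}}\ge\frac34\,\alpha MB=\frac34\sqrt M.$$
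The $M$ coordinates $y_{w_q}$ are distinct. Cauchy–Schwarz gives $\|\nabla F\|\ge3/4$, a contradiction. □

**Proof of Theorem 3.** For $t\ge0$, let
$$K_t=\{s\}\cup\{y_w:\Lambda w\le t\}\cup\{u_{\nu,p}:\Lambda p<t\}.$$
We check condition 1 of Lemma 11.

- For a fast client, let $K_{t,i}$ be $K_t$ with $y_{t/\Lambda}$ removed, if that coordinate exists. This set contains $K_{t-1}$. Every term of $H_0$ that involves an outside coordinate is either a $\Gamma$ term or has a factor $\Psi(y_w)$ with $y_w$ outside. Such terms vanish at points that are small outside $K_{t,i}$.
- For a client of level $\nu$ in round $0$, take $K_{0,i}=\emptyset$. The function $H_\nu$ vanishes when all switches are small.
- For a client of level $\nu$ in round $t=\Lambda p>0$, take $K_{t,i}=K_t$. The terms of $H_\nu$ with $w\le p$ involve only coordinates in $K_t$. The terms with $w>p$ have $p_\nu(w)\ge p$. Their switches lie outside $K_t$, so these terms vanish.

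The coordinates $y_w$ with $w\ge N'$ lie outside $K_{T-1}$, so Lemma 13 gives condition 2. Lemmas 11 and 12 yield $\mathcal E(S)=\Omega(\Lambda L\Delta/T)$. Since $T\le4W_T$ and $\Lambda=\Omega(\sqrt{\log\log n})$, the theorem follows. □

## E Limitations

The results concern exact gradients and count communication rounds. The constants have not been optimized, and we report no experiments. With a single gradient per participation, we prove only the $O(\log n)$ factor in the remark of Appendix B.

The lower bounds use high dimension, and the hard instance is chosen after the schedule is fixed. They do not bound the average error over a random schedule drawn independently of the losses, where variance reduction can be faster [Li et al., 2021]. Finally, we do not determine where each individual schedule falls between the two extremes of Corollary 4.
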